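# Self-organizing maps: hardness of metastability and trapping without metastable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the convexity criterion of Erwin, Obermayer and Schulten for metastable states of Kohonen's one-dimensional feature map can be extended. Throughout, the input is uniform on [0, 1], the weights are pairwise distinct, and the neighborhood function is strictly decreasing, nearly constant and nearly linear. For such a function, given as a table of values, we prove that deciding whether a metastable state exists is NP-hard and that counting these states is #P-hard. We then construct neighborhood functions which have no metastable state, yet for which the ordering time from an open set of initial maps is exponential in $1/\epsilon$ as the learning step $\epsilon$ tends to zero. Distinguishing this behavior from an ordering time of order $1/\epsilon$ is PSPACE-hard, even if the absence of metastable states is guaranteed. All three hardness results come from the third-order term in the expansion about a constant neighborhood function, which can simulate a network of threshold units.

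## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982) assigns weights to the neurons of a network so that neighboring neurons come to represent similar inputs. For a chain of neurons with scalar input, the aim is a monotonic arrangement of the weights. Proofs that this arrangement is eventually reached have been given under various hypotheses (Cottrell and Fort 1987; Erwin et al. 1992b; see Cottrell et al. 1998 for a review). They leave open which neighborhood functions reach it quickly.

Erwin et al. (1992a) approached this question through the *metastable states*, the disordered states in which the mean force on every weight vanishes. For uniform input and a "compressed" neighborhood function $1-\lambda G$, they computed the stationary states of an $N$-neuron chain to second order in $\lambda$. This gave a list of $N(N-1)$ candidates, and a convexity condition under which only the ordered ones survive. Their simulations associated long ordering times with metastable states. Their formula carries one proviso: adjacent weights must differ by more than the omitted term of order $\lambda^3$.

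One may hope to improve this theory in two ways. The first is to remove the proviso and obtain a usable criterion for all decreasing neighborhood functions. The second is to prove that ordering is fast whenever metastable states are absent. We will show that the first is impossible unless P = NP, and that the second statement is false. Both obstructions occur with uniform input and arbitrarily small $\lambda$.

The closest results known to us concern Hopfield nets. Counting their stable states is #P-complete (Floréen and Orponen 1989), and they can simulate space-bounded computations in continuous time (Šíma and Orponen 2003). There, every coupling and threshold may be chosen separately. In the present problem the only freedom is one decreasing function of distance, and all $N!$ configurations of the chain must be controlled. We know of no earlier hardness result for the metastable states or the ordering time of the SOFM algorithm.

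Section 2 fixes the notation. In Sect. 3 we embed threshold networks in the chain and deduce the hardness of metastability. Section 4 treats the ordering time. The two propositions which describe the embedding are proved in the appendices.

## 2 The one-dimensional SOFM algorithm

Neurons $s=1,\dots,N$ carry weights $w_s\in[0,1]$. At each step a pattern $v$ is drawn independently and uniformly from $[0,1]$. The neuron $r=r(v)$ whose weight is nearest to $v$ wins, and

$$w_s\leftarrow w_s+\epsilon H(|r-s|)(v-w_s),\qquad s=1,\dots,N. \tag{1}$$

Here $0<\epsilon<1$ is constant and $H$ is the *neighborhood function*.

A *state* is a vector of pairwise distinct weights. Distinct weights remain distinct under (1) with probability one. A *configuration* is the set of states with given order relations among the weights. A state is *ordered* if $w_s$ is monotonic in $s$. It is *stationary* if all the mean forces

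$$V_s(w)=\int_0^1H(|r(v)-s|)(v-w_s)\,dv \tag{2}$$

vanish. As in Erwin et al. (1992a), a stationary state which is not ordered is *metastable*.

We call $H$ *nearly linear* if $H=1-\lambda G$ with

$$0<\lambda\le N^{-2},\qquad G(0)=0,\qquad |G'(m)-1|\le N^{-2}\quad(1\le m<N). \tag{3}$$

We extend $G$ as an even function and write

$$G'(m)=G(m)-G(m-1),\qquad G''(m)=G'(m+1)-G'(m).$$

A nearly linear function is positive and strictly decreasing. Convexity in the sense of Erwin et al. means $G(m+m')>G(m)+G(m')$ for positive $m,m'$, so the linear function lies on the boundary of the convex class. In computational problems, $H$ is given as a list of $N$ rational numbers.

## 3 Metastable states

Put $\mu=\lambda/4$, $w_s=(1+\mu y_s)/2$ and $f=2V/\mu$, so that the mean change of $y$ in one step is $\epsilon f$. Substituting $v=(1+v')/2$ in (2) gives

$$f_s=-y_s-2\int_{-1}^1G(r-s)(v'-\mu y_s)\,dv'. \tag{4}$$

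List the neurons by increasing weight as $a=r_1,\dots,r_N=b$, and let $\bar y_i=(y_{r_i}+y_{r_{i+1}})/2$. Integrating over each Voronoi cell and summing by parts yields the exact expression

$$f_s=G(s-a)-G(s-b)-Z_sy_s+\mu^2T_s, \tag{5}$$

where

$$Z_s=1-2\mu[G(s-a)+G(s-b)],\qquad T_s=\sum_{i=1}^{N-1}[G(r_{i+1}-s)-G(r_i-s)](\bar y_i^2-2\bar y_iy_s). \tag{6}$$

Neglecting $T_s$ gives the second-order formula of Erwin et al., which depends only on the extreme neurons $a$ and $b$. The term $T_s$ contributes to the weights at order $\lambda^3$ and depends on the whole configuration. If two weights nearly coincide, their order is a binary variable, and $T_s$ couples these variables to one another. We now describe the systems which we will obtain in this way.

Let $n$ exceed a sufficiently large absolute constant, and put

$$N=128n^3+1,\qquad \eta=N^{-4},\qquad\delta=\eta^4. \tag{7}$$

A *switching network* has units $1,\dots,n$ with signs $\xi_j=\pm1$, and an *alarm* with index 0. Their *drives* are

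$$u_j(\xi)=\beta_j+\sum_{i=1}^nJ_{ji}\xi_i,\qquad j=0,\dots,n.$$

The coefficients are rational and satisfy three conditions:

1. $|\beta_j|\le n$, $|J_{ji}|\le2$, and $J_{jj}=1$ for $j\ge1$.
2. $J_{12}=-J_{21}$, and $J_{1i}=J_{2i}=0$ for $i\ge3$.
3. $J_{ij}=J_{ji}\in[-\eta,\eta]$ for distinct $i,j\ge3$.

We also require that the *margin*

$$M(\xi)=\min\{-u_0(\xi),\,\xi_1u_1(\xi),\dots,\xi_nu_n(\xi)\}$$

satisfy $|M(\xi)|>\delta$ for every $\xi$. We call $\xi$ a *rest pattern* if $M(\xi)>0$.

A unit with drive $\xi_j+2$ which acts on nothing else is *idle*. Adding idle units does not change the number of rest patterns, so $n$ can always be made large. We write $\zeta_j=(1+\xi_j)/2$.

**Proposition 1.** *Given a switching network and a rational $0<\mu\le\eta^{20}$, one can compute in polynomial time a nearly linear $H$, with $\lambda=4\mu$, which has exactly $2I^2$ metastable states, where $I$ is the number of rest patterns. Each of them is a linearly stable zero of $V$.*

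The proof is given in Appendix A. The square appears because the chain carries one copy of the network at each end. In the reductions below we take $\mu=\eta^{20}$.

**Theorem 1.** *Given a graph and an integer $K$ between zero and the number of vertices, one can compute in polynomial time a nearly linear $H$ which, for uniform input, has exactly $2I^2$ metastable states, where $I$ is the number of independent sets with at least $K$ vertices. Hence, for nearly linear $H$, deciding whether a metastable state exists is NP-hard, and counting metastable states is #P-hard.*

*Proof.* Assign a unit $j\ge3$ to each vertex, and let all other units be idle. With $i\sim j$ denoting adjacency, set

$$u_j=\xi_j-1+\eta\Big(\frac12-\sum_{i\sim j}\zeta_i\Big),\qquad u_0=K-\frac12-\sum_{\text{vertices }i}\zeta_i. \tag{8}$$

Every drive has modulus at least $\eta/2$, and conditions 1–3 hold.

A vertex with $\xi_j=-1$ always has $\xi_ju_j>0$. A vertex with $\xi_j=1$ has $\xi_ju_j>0$ exactly when all its neighbors have sign $-1$. The rest patterns therefore correspond to the independent sets of size at least $K$, and Proposition 1 applies. Deciding whether $I>0$ is NP-complete (Karp 1972), and computing $I$ for $K=0$ is #P-complete (Provan and Ball 1983). ∎

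## 4 Rate of convergence

### 4.1 Ordering time

Let $\tau$ be the number of steps of (1) until the state is ordered.

- We call $H$ *fast* if there is a constant $C$ such that $\mathbb E\,\tau\le C/\epsilon$ for all initial states and all sufficiently small $\epsilon$.
- We call $H$ *slow* if there are $c>0$ and a nonempty open set of initial states from which $\mathbb P(\tau\le e^{c/\epsilon})\le e^{-c/\epsilon}$ for all sufficiently small $\epsilon$.

The constants may depend on $H$. For a slow function, the mean ordering time from independent uniform initial weights also grows at least exponentially in $1/\epsilon$.

To decide which case occurs, we give switching networks a piecewise linear dynamics of the kind studied by Glass and Pasternack (1978). A *trajectory* consists of a Lipschitz function $x(t)=(x_0,\dots,x_n)$ and a measurable family of probability distributions on sign patterns. For almost every $t$, the distribution is supported on patterns with $\xi_jx_j(t)\ge0$ for all $j\ge1$, and its averages $\langle\cdot\rangle$ satisfy

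$$|\dot x_j+x_j-\langle u_j\rangle|\le\delta\qquad(j\ge0), \tag{9}$$

$$\frac{d}{dt}|x_j|\ge-|x_j|+\langle\xi_ju_j\rangle-\delta\qquad(j\ge1). \tag{10}$$

The averages matter only when some $x_j$ vanishes.

A network *rings* if every trajectory on $[0,\infty)$ has $x_0>0$ at some time. It *confines* if there are a nonempty open set $U\subset[-N,N]^{n+1}$ and a time $t_*\ge1$ with the following property. Every trajectory on an interval $[0,t']$, $0\le t'\le t_*$, which starts in the closure of $U$ has $x_0<0$ throughout, and if $t'=t_*$ it lies in $U$ at some time in $[1,t_*]$.

**Proposition 2.** *The function $H$ of Proposition 1 is fast if the network rings, and slow if the network confines.*

The proof is given in Appendix B. When the alarm variable becomes positive, one of the two extreme neurons is overtaken, and the chain then unfolds.

### 4.2 Effect of metastable states

**Theorem 2.** *The function $H$ of Theorem 1 is fast if $I=0$ and slow if $I>0$.*

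*Proof.* Let $\xi$ be a rest pattern. Take for $U$ an open cube with center $u(\xi)$ and half-width strictly between $\delta$ and $M(\xi)$. On its closure the signs equal $\xi$ and $x_0<0$. By (9), trajectories starting in the closure lie in $U$ at all positive times. Thus the network confines.

Now let $I=0$, and consider a trajectory on $[0,\infty)$. A vertex variable which becomes negative stays negative, since its drive is then below $-1$. Let $\mathcal S$ be the set of vertices whose variables never become negative.

For $j\in\mathcal S$ and almost every $t$, either $x_j>0$ or $x_j=\dot x_j=0$. In the second case (8) and (9) give $-\delta\le2\langle\zeta_j\rangle-2+\eta/2$. In both cases $\langle\zeta_j\rangle\ge3/4$.

If $j\in\mathcal S$ had a neighbor in $\mathcal S$, we would have $\dot x_j\le-\eta/4+\delta$ forever, which is impossible. So $\mathcal S$ is independent and $|\mathcal S|\le K-1$. Eventually $\langle u_0\rangle\ge1/2$, and the network rings. ∎

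### 4.3 Trapping without metastable states

In Theorem 2 the metastable states account for the ordering time. In general they do not.

**Theorem 3.** *For every language in PSPACE there is a polynomial-time map from words to nearly linear neighborhood functions $H$ such that, for uniform input:*

1. *$H$ has no metastable state;*
2. *$H$ is fast if the word belongs to the language, and slow otherwise.*

The proof uses a clock to give a direction to symmetric couplings. This device goes back at least to the multiphase logic of Goto (1959), and a clock also drives the simulation of Šíma and Orponen (2003).

*Proof.* **The circuit.** Take a polynomial-space machine for the language which halts in fewer than $2^P$ steps, with $P$ polynomial, and then keeps its final tape and control state. Define a map $F$ on bit strings consisting of a flag, a machine snapshot and a counter:

- The counter is incremented modulo $2^P$.
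- If the counter becomes zero, the snapshot is reset to the initial one for the given word. Otherwise it is advanced by one step, with any fixed convention for invalid snapshots.
- The flag is set exactly when the new snapshot is accepting.

If the word is accepted, every orbit of $F$ sets the flag at some time. Otherwise the orbit of the initial string never does.

Compute $F$ by a polynomial-size layered circuit of OR and NOR gates with one or two inputs. One-input OR gates copy values, so we may take the depth to be a multiple of four. Identify the output layer with the input layer, numbered 0. The layers now form a ring.

Assign a unit $j\ge3$ to each gate, and add idle units if necessary. Write $i\to j$ if $i$ is an input of $j$. Put $\kappa_j=1$ for OR and $\kappa_j=-1$ for NOR.

**The network.** With $\nu=\eta^2$, units 1 and 2 have drives

$$u_1=\xi_1-(1+\nu)\xi_2,\qquad u_2=\xi_2+(1+\nu)\xi_1. \tag{11}$$

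Call the patterns $(\xi_1,\xi_2)=(+,+),(-,+),(-,-),(+,-)$ the *phases* $\varphi=0,1,2,3$. A gate $j$ in layer $l$ has drive

$$u_j=\xi_j+\psi_{\varphi-l}+\eta\Big[\kappa_j\Big(\sum_{i\to j}\zeta_i-\frac12\Big)+\sum_{j\to i}\kappa_i\zeta_i\Big], \tag{12}$$

where $(\psi_0,\psi_1,\psi_2,\psi_3)=(1,0,-3,-2)$ and subscripts are read modulo four. The last term of (12) has modulus less than $1/100$. Finally, $u_0=\xi_g$, where $g$ is the flag gate of layer 0.

Since $\psi_0+\psi_2=\psi_1+\psi_3$, the term $\psi_{\varphi-l}$ is affine in $\xi_1,\xi_2$, with coefficients of modulus at most $3/2$. Thus conditions 1–3 hold. In every phase one of $\xi_1u_1$ and $\xi_2u_2$ equals $-\nu$. Hence $M(\xi)\le-\nu<-\delta$ for all $\xi$, and Proposition 1 proves part 1.

**The clock.** All drives have modulus at most 5, so on an infinite trajectory eventually $|x_j|\le6$ for all $j$. Since $\xi_1u_1+\xi_2u_2=2$, (10) shows that eventually $|x_1|+|x_2|\ge1$. Consider times after both bounds have become valid.

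While $x_2>0$ we have $\dot x_1\le-x_1-\nu/2$, whatever the value of $\xi_1$. In phase 0 we also have $\dot x_1\ge-x_1-2\nu$ and $\dot x_2\ge2-x_2$. So $x_2$ stays positive, $x_1$ crosses zero transversally, and phase 1 follows.

The drives (11) are invariant under quarter turns. The phases therefore follow one another cyclically, and each complete phase has duration between $\ln(1/(2\nu))$ and $\ln(1+12/\nu)$.

**The gates.** During such a phase, a gate $j$ in layer $l$ does one of three things.

*Erasing* ($\varphi-l\equiv2,3$). Here $u_j\le-0.99$. A negative $x_j$ stays negative, and in any case $x_j<-0.9$ at the end of the phase.

*Holding* ($\varphi-l\equiv1$). Here $\xi_ju_j\ge0.99$. By (10), $|x_j|\ge0.9(1-e^{-t})$ at time $t$ into the phase. The sign is therefore constant, and it equals the initial sign if $x_j$ was initially nonzero.

*Evaluating* ($\varphi-l\equiv0$). Suppose that layers $l$ and $l+1$ are negative at the start. This holds after any complete phase, since both have just been erased. Layer $l+1$ stays negative, so the second sum in (12) vanishes. Layer $l-1$ holds the inputs.

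- If the value of the gate on these inputs is 0, then $u_j\le-\eta/2$ while $x_j<0$. So $x_j$ stays negative.
- If the value is 1, then $u_j\ge\eta/2$ for either sign of $\xi_j$. At the end of the phase $x_j\ge-12\eta^2+(\eta/4)(1-2\eta^2)>0$.

Thus a held pattern advances by one layer in each phase, and one passage around the ring applies $F$. If the word is accepted, $g$ eventually holds the sign $+1$ for a complete phase, and $x_0$ becomes positive. The network rings.

**Rejected words.** Call a pattern of layer $l$ *safe* if it occurs in that layer along the orbit of the initial string. Define $U$ by the following conditions:

- all $|x_j|<6$, and $x_0<-1/2$, $x_1<-1/10$, $x_2>1$;
- $x_j<-1/10$ in the layers $l\equiv1,2$;
- in the layers $l\equiv0$, all $|x_j|>1/10$ and the pattern is safe.

A trajectory starting in the closure of $U$ is in phase 1, and at least $\ln(1/(2\nu))$ of that phase remains. The description of the gates therefore applies from time zero. Safe patterns produce safe patterns, so $x_g$ stays negative. At all positive times we have $x_0<-1/2$ and all $|x_j|<6$.

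When phase 1 next begins, the layers $l\equiv0$ carry safe patterns, the layers $l\equiv1,2$ have $x_j<-0.9$, and $x_1=0$, $x_2>1.9$. Since $0.77<e^{-1/4}<0.78$, (9) and (10) show that all conditions defining $U$ hold a quarter of a time unit later. The network confines, with $t_*=4\ln(1+12/\nu)+1$. Proposition 2 now proves part 2. ∎

**Corollary.** *For uniform input there are slow, nearly linear neighborhood functions without metastable states. Unless NP = PSPACE, neither being fast nor being slow has polynomial-size certificates checkable in polynomial time, even among nearly linear functions without metastable states.*

The first assertion follows by taking any rejected word. The second follows because PSPACE is closed under complementation.

## 5 Summary and discussion

The expansion of Erwin et al. (1992a) stops at the last order at which the two extreme neurons determine a stationary state. One order later, deciding the existence of metastable states is NP-hard. Their number can also exceed $N(N-1)$ by far: a graph with $n-2$ vertices and no edges gives $2\cdot4^{n-2}$ of them for $K=0$. The relevant weights differ by amounts of order $\lambda^3$, exactly the case excluded by the proviso. Our $G$ contains a correction of order $\lambda$, so the examples do not contradict statements about a fixed $G$ in the limit $\lambda\to0$.

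Even a complete list of the metastable states does not determine the ordering time. In the slow examples of Theorem 3, pairs of weights keep exchanging places while the chain as a whole remains folded. Coincident weights, where $V$ is discontinuous, are not counted as states. They do not explain the trapping either, since (10) drives the clock away from $x_1=x_2=0$.

The examples are finely tuned but not isolated. The proofs allow every value $H(m)$, $m\ge1$, to be changed by up to $\lambda^4/64$, so $O(\log N)$ digits per value suffice when $\mu=\eta^{20}$. We have not optimized the exponents. These are worst-case results, and they leave room for sufficient conditions such as convexity, and for exact results on special families such as the Gaussians.

## Appendix A: construction of the neighborhood function

Constants in $O(\cdot)$ are absolute, and vector estimates use the maximum norm unless stated otherwise. By (3) and (4),

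$$|f_s+y_s|\le4N. \tag{13}$$

For a configuration $\pi$, let $f^\pi$ be the polynomial (5). For $|y|\le5N$, the vector $T$ is $O(N^4)$ and has Lipschitz constant $O(N^3)$ in $y$ and in $G$. The force commutes with the maps $y\mapsto-y$ and $y\mapsto\tilde y$, where $\tilde y_s=-y_{N+1-s}$.

**Step 1: the leading part of $G$.** Put

$$k=32n^3,\quad d=2k,\quad a^*=k+1,\quad b^*=3k+1,\quad\gamma=\eta^6.$$

Then $N=2d+1$ and $b^*-a^*=d$. Let

$$m_0=0,\qquad m_j=4(4n^3+2nj^2+j)\quad(1\le j\le n).$$

Index $j$ of the network will be represented by the neurons $p_j=b^*+m_j$ and $p_j+1$.

For $j\ge1$ we have $k/2<m_j\le k-4$. All differences $m_i-m_j$ with $i>j\ge0$ are distinct multiples of four. Indeed, for $j\ge1$ the difference is less than $k/2$ and equals $4(i-j)(1+2n(i+j))$. Its quarter determines $i-j$ modulo $2n$, and hence both $i-j$ and $i+j$.

Set $(A_i,B_i)=(3\gamma,\gamma)$ for $i=1,2$, and $(A_i,B_i)=(2\gamma,2\gamma)$ for $i\ge3$. Define a *depth* $D(m)=m\eta$ for $0\le m\le k$, with the exceptions

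$$D(m_j+1)=m_j\eta\quad(j\ge0),$$

$$D(m_i-1)=m_i\eta-A_i,\qquad D(m_i+2)=m_i\eta+B_i\quad(i\ge1).$$

For $k<m\le d$ put $D(m)=-\eta$. For $i\ge1$ and $j\ge0$ define

$$c_{ji}=\tfrac12(A_i-B_i)(m_j-m_i)\eta+\tfrac18(A_i^2+B_i^2),\qquad q_i=2c_{ii},\qquad q_0=\eta\gamma^2.$$

Thus $c_{ji}=\gamma^2$ for $i\ge3$, and $c_{ji}=\gamma\eta(m_j-m_i)+\frac54\gamma^2$ for $i\le2$.

Define the even function $G_0$ on $[0,d]$ by $G_0(0)=0$, $G_0(1)=1$ and

$$G_0''(1)=N\eta,\qquad G_0''(m_i+1)=B_i,\qquad G_0''(|m_i-m_j|)=\frac{J_{ji}q_j}{c_{ji}}. \tag{14}$$

Here $i\ge1$, and either $j>i$ or $j=0$. All other second differences on $[1,d-1]$ are zero. The arguments in (14) are distinct, so the definition is consistent. The last expression in (14) has modulus at most $2\eta$ if $i\ge3$, and at most $2\eta^5$ if $i\le2$. Continue $G_0$ by

$$G_0(d+m)=G_0(d)+G_0(m)-D(m),\qquad 1\le m\le d. \tag{15}$$

The moduli of the second differences on $[2,d-1]$ sum to at most $k\eta$. The increments of $D$ have modulus at most $(k+1)\eta$. Therefore

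$$G_0'(1)=G_0'(d+1)=1,\qquad 1+\eta\le G_0'(m)\le1+2N\eta\quad\text{for all other }1\le m<N. \tag{16}$$

**Step 2: the extreme neurons.** Write $\theta^{ab}_s=G_0(s-a)-G_0(s-b)$. For $a<b$, the increments of $\theta^{ab}$ between $a$ and $b$ are at least 2.

We claim that if $a<b$ and $(a,b)$ is neither $(1,N)$ nor $(a^*,b^*)$, then

$$\theta^{ab}_s\ge\theta^{ab}_b+\eta\quad\text{or}\quad\theta^{ab}_s\le\theta^{ab}_a-\eta\qquad\text{for some neuron }s. \tag{17}$$

Whenever the neurons concerned exist, both $\theta^{ab}_{b+m}-\theta^{ab}_b$ and $\theta^{ab}_a-\theta^{ab}_{a-m}$ equal

$$G_0(b-a+m)-G_0(b-a)-G_0(m).$$

If $b-a\ne d$, take $m=1$ and use (16). If $b-a=d$, the pair is not centered, so $m=k+1$ is available on one side. Then (15) gives the value $\eta$. This proves (17).

Let $\theta^*=\theta^{a^*b^*}$. It is invariant under $y\mapsto\tilde y$, and

$$\theta^*_{b^*+m}=G_0(d)-D(m),\qquad 0\le D(m)<1\qquad(0\le m\le k).$$

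Its only coincident values belong to the pairs $(p_j,p_j+1)$ and their mirror images. Distinct values differ by at least $\gamma$.

Call a configuration *special* if its lowest neuron is $a^*$ and its highest is $b^*$. Define the linear forms

$$x_j(y)=\frac{y_{p_j+1}-y_{p_j}}{\mu^2q_j},\qquad j=0,\dots,n.$$

Within distance $\gamma/4$ of $\theta^*$, a state is special exactly when $x_0(y)<0$ and $x_0(\tilde y)<0$. Its configuration is then determined by the signs $\xi_j$ of $x_j(y)$ and $\xi'_j$ of $x_j(\tilde y)$, for $j\ge1$. We denote this configuration by $(\xi,\xi')$.

**Step 3: the couplings.** Evaluate $T$ in configuration $(\xi,\xi')$ at $y=\theta^*$, using $G_0$. The numbers $\bar y_i$ do not depend on the signs.

Let pair $i\ge1$ have the value $\ell$. The boundaries of its two cells are $\ell-B_i/2$, $\ell$ and $\ell+A_i/2$. By (6), the part of $T_s$ which depends on $\xi_i$ is $\xi_iQ^i_s$, where

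$$Q^i_s=-[G_0(p_i+1-s)-G_0(p_i-s)]\Big[\tfrac12(A_i-B_i)(\ell-\theta^*_s)+\tfrac18(A_i^2+B_i^2)\Big].$$

By symmetry,

$$T=\bar T+\sum_i\xi_iQ^i+\sum_i\xi'_i\tilde Q^i. \tag{18}$$

Here $\bar T$ is the mean of the two vectors obtained with all signs positive and with all signs negative. It is invariant under reflection, and $\bar T=O(N^4)$.

Taking differences across pair $j\ge0$ gives

$$Q^i_{p_j+1}-Q^i_{p_j}=c_{ji}G_0''(m_i-m_j)=q_j\big(J_{ji}+O(\eta^5)\big). \tag{19}$$

The second equality is checked case by case:

- For $j>i$ or $j=0$, it is exact by (14).
- For $j=i$, it is exact because $G_0''(0)=2$.
- For $3\le j<i$, it is exact because $J_{ij}=J_{ji}$.
- For $j\in\{1,2\}$ and $i\ge3$, the left side is $O(\gamma^2\eta^5)$ and $J_{ji}=0$.
- For $(j,i)=(1,2)$, the left side is $q_1J_{21}c_{12}/c_{21}$, and $c_{12}/c_{21}=-1+O(\eta^5)$.

The corresponding difference of $\tilde Q^i$ is a multiple of

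$$G_0''(d+m)=G_0''(m)-D''(m),\qquad m=m_i+m_j+1.$$

For $j=0$ both terms on the right equal $B_i$. For $j\ge1$ both vanish, because $k+2\le m<d$. So this difference is always zero, and the two copies of the network do not interact at this order.

**Step 4: cancellation of the lower orders.** Define a reference point $y^*$ as follows.

- For $a^*\le s\le b^*$, put $y^*_s=(\theta^*_s+\mu^2\bar T_s)/Z_s$, with $Z_s$ computed from $G_0$ and $(a^*,b^*)$.
- For $s=b^*+m$ with $1\le m\le k$, put $y^*_s=y^*_{b^*}-D(m)$, and add $\mu^2q_j\beta_j$ if $m=m_j+1$.
- For $s<a^*$, put $y^*_s=-y^*_{N+1-s}$.

Then $y^*$ is invariant under reflection, $y^*=\theta^*+O(\mu N^2)$, and $x_j(y^*)=\beta_j$.

Let $G$ agree with $G_0$, except that

$$G(d+m)=\frac{y^*_s+G_0(m)(1-2\mu y^*_s)-\mu^2\bar T_s}{1+2\mu y^*_s},\qquad s=b^*+m,\quad1\le m\le k. \tag{20}$$

We allow a further change of at most $\mu^3$ in each value $G(m)$, $m\ge1$. These formulas can be evaluated in polynomial time. They give $G=G_0+O(\mu N^2)$, so $H=1-4\mu G$ is nearly linear by (16). In every configuration,

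$$f^\pi(y)=\theta^{ab}-y+O(\mu N^2)\qquad(|y|\le5N). \tag{21}$$

The definition of $y^*$ and (20) ensure that, for every $s$,

$$G(s-a^*)-G(s-b^*)-Z_sy_s^*+\mu^2\bar T_s=O(\mu^3).$$

Hence, in special configurations,

$$f^\pi_s(y)=-Z_s(y_s-y^*_s)+\mu^2(T_s-\bar T_s)+O(\mu^3). \tag{22}$$

For $|y|\le5N$, the last two terms are $O(\mu^2N^4)$.

Let $\mathcal B$ be the closed cube with center $y^*$ and half-width $\mu^2N^5$. On $\mathcal B$, the vector $T$ for configuration $(\xi,\xi')$ differs from (18) by $O(\mu N^5)$. Replacing $Z_s$ by 1 in (22) costs $O(\mu^3N^6)$. With (19) and $q_j\ge\eta^{13}$, we obtain for $\pi=(\xi,\xi')$ and all $y\in\mathcal B$

$$\big|x_j(f^\pi(y))+x_j(y)-u_j(\xi)\big|=O(n\eta^5+\mu N^6\eta^{-13})\le\delta. \tag{23}$$

The same estimate holds for the reflected copy, with $\xi'$ in place of $\xi$.

**Step 5: counting.** Let $y$ be metastable. Replacing $y$ by $-y$ if necessary, assume $a<b$. By (13) and (21), $y=\theta^{ab}+O(\mu N^2)$. The pair $(1,N)$ would make $y$ ordered, and (17) excludes every other pair except $(a^*,b^*)$.

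By (22), $y\in\mathcal B$. Then (23) gives $|x_j(y)-u_j(\xi)|\le\delta$ for all $j$, so $M(\xi)>-\delta$. Hence $\xi$ is a rest pattern, and likewise $\xi'$.

Conversely, let $\xi$ and $\xi'$ be rest patterns, and let $\pi=(\xi,\xi')$. By (22), the map $y\mapsto y+f^\pi(y)$ sends $\mathcal B$ into itself, and its derivative has norm $O(\mu N)$. It therefore has exactly one fixed point in $\mathcal B$, which is a linearly stable zero of $f^\pi$. Since both margins exceed $\delta$, (23) shows that this point lies in the configuration $\pi$. This configuration is not ordered.

Including the states $-y$ gives exactly $2I^2$ metastable states. This proves Proposition 1. ∎

## Appendix B: proof of the bounds on the ordering time

Fix $H$, and assign duration $\epsilon$ to each step of (1).

**Step 1: limit paths.** We use the compactness method of stochastic approximation (see Benaïm et al. 2005), supplemented by an inequality for convex functions.

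A step has the form $y\leftarrow y+\epsilon X$, where $X$ is bounded and has conditional mean $f(y)$. For each configuration $\pi$, consider the partial sums of $\epsilon(X-f^\pi(y))$ over those steps which start in $\pi$. Call a stretch of a run *$\alpha$-quiet* if each of these finitely many sums varies by at most $\alpha$ on it.

The sums are martingales with increments of order $\epsilon$. By the maximal form of the Azuma–Hoeffding inequality, a stretch of fixed duration fails to be $\alpha$-quiet with probability at most

$$C_1e^{-c_1/\epsilon}. \tag{24}$$

The positive constants $C_1,c_1$ do not depend on the initial state.

Consider a sequence of $\alpha$-quiet stretches with $\alpha,\epsilon\to0$. Along a subsequence, their linear interpolations converge locally uniformly to a Lipschitz path $y(t)$. The indicators of the configurations converge weakly to weights $\rho_\pi(t)\ge0$ with sum one.

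For almost every $t$, the path lies in the closure of each *active* configuration, meaning one with $\rho_\pi(t)>0$. Moreover,

$$\dot y=\sum_\pi\rho_\pi f^\pi(y). \tag{25}$$

Let $\Phi$ be a convex function which equals a linear form $\Phi^\pi$ on each configuration. A step starting in $\pi$ increases $\Phi$ by at least $\epsilon\Phi^\pi(X)$. Summing over any time interval and passing to the limit gives

$$\frac d{dt}\Phi(y)\ge\sum_\pi\rho_\pi\Phi^\pi(f^\pi(y)). \tag{26}$$

In particular, suppose that a limit path stays in $\mathcal B$ and has only special active configurations. Then $x(y(t))$ and $x(\tilde y(t))$ are trajectories of the network. Indeed, (23) and (25) give (9), while (23) and (26) with $\Phi=|x_j|$ give (10).

**Step 2: a limit path which is never ordered approaches $\pm\theta^*$.** Let $y(t)$, $t\ge0$, be a limit path which is never strictly monotonic in $s$. By (13), after discarding an initial interval we may assume $|y|\le5N$.

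For $1\le s,s'<N$ define

$$z_s=y_{s+1}-y_s,\qquad\chi^{ab}_s=\mathbf 1_{b>s}-\mathbf 1_{a>s},\qquad\Gamma_{ss'}=G_0''(s-s').$$

The symmetric matrix $\Gamma$ has diagonal entries 2. By (16), its other entries have modulus at most $2N\eta$, so its eigenvalues lie in $[1,3]$.

The increments of $\theta^{ab}$ form the vector $\Gamma\chi^{ab}$. Put $R^{ab}=\Gamma\chi^{ab}-z$. By (21), the increments of $f^\pi$ form a vector $R^{ab}+e^\pi$ with $\|e^\pi\|\le\delta/12$, where $\|\cdot\|$ is the Euclidean norm.

The range $\operatorname{osc}y=\max_sy_s-\min_sy_s$ is convex and equals $\chi^{ab}\cdot z$ on each configuration. Define

$$E=\operatorname{osc}y-\tfrac12\,z\cdot\Gamma^{-1}z.$$

Then (25) and (26) give

$$\dot E\ge\sum_\pi\rho_\pi\,R^{ab}\cdot\Gamma^{-1}(R^{ab}+e^\pi). \tag{27}$$

If $\|R^{ab}\|\ge\delta$, the scalar product in (27) is at least $\|R^{ab}\|^2/4$.

Every active configuration with $\{a,b\}\ne\{a^*,b^*\}$ satisfies

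$$\|R^{ab}\|\ge\eta/\sqrt N. \tag{28}$$

For $\{a,b\}=\{1,N\}$ this holds because $y$ is not strictly monotonic. For the other pairs it follows from (17) and the Cauchy–Schwarz inequality, since $y_a\le y_s\le y_b$ for all $s$.

Let $z^*=\Gamma\chi^{a^*b^*}$, and let $\mathcal N$ be the set where $\|z-z^*\|\le\delta$ or $\|z+z^*\|\le\delta$. Outside $\mathcal N$ we have $\dot E\ge\delta^2/4$. Since $E$ is bounded, the path visits $\mathcal N$ at arbitrarily late times.

On $\mathcal N$ we have $|E-E^*|\le N\delta$, where $E^*=E(\theta^*)$. As $E$ increases until the next visit to $\mathcal N$, it follows that

$$E(y(t))\le E^*+N\delta\qquad\text{for all }t. \tag{29}$$

By symmetry we may assume that $\|z-z^*\|\le\delta$ at some time $t_0$.

**Step 3: the extreme neurons no longer change.** Let $\rho(t)$ be the total weight of the configurations which are not special. We claim that $\rho=0$ almost everywhere after $t_0$.

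Suppose not, and let $t_1$ be the last time with $\int_{t_0}^{t_1}\rho=0$. On $[t_0,t_1]$ we have $\dot z=z^*-z+e$ with $\|e\|\le\delta/12$. So $\|z-z^*\|\le\delta$ at time $t_1$.

By (13), $|\dot y|\le9N$. Hence $\operatorname{osc}(y-\theta^*)<1/4$ throughout $[t_1,t_1+N^{-2}]$. On this interval every active configuration has $a\le a^*$ and $b\ge b^*$, and the convex function

$$\Phi=\operatorname{osc}y-(y_{b^*}-y_{a^*})$$

lies in $[0,1/2]$.

For special configurations, $\Phi^\pi=0$. For the other active configurations, $\chi^{ab}-\chi^{a^*b^*}$ is a nonzero vector of zeros and ones, and $\Gamma\chi^{ab}\ge2$ on its support. Therefore

$$\Phi^\pi(f^\pi)\ge2-\Phi-\sqrt N\,\delta\ge1.$$

By (26), $\dot\Phi\ge\rho$, so $\Phi>0$ on $(t_1,t_1+N^{-2}]$. No special configuration is active there. By (27) and (28), $E$ increases over this interval by at least

$$\frac{\eta^2}{4N^3}>2N\delta.$$

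This contradicts (29) and proves the claim.

**Step 4: a ringing network gives a fast function.** By Step 3 and (22), a limit path which is never ordered eventually stays in $\mathcal B$, up to a change of sign. It then defines an infinite trajectory with $x_0\le0$. If the network rings, no such limit path exists.

It follows that there is a duration $\bar t$ such that $\mathbb P(\tau>\bar t/\epsilon)\le1/2$ for all initial states and all small $\epsilon$. Otherwise, for every integer $h$, (24) would provide a run with $\epsilon<1/h$ which is $(1/h)$-quiet and not ordered for duration $h$. A subsequence of these runs would converge to a limit path which is never ordered.

The Markov property now gives $\mathbb E\,\tau\le2\lceil\bar t/\epsilon\rceil$. So $H$ is fast.

**Step 5: a confining network gives a slow function.** Let $U$ and $t_*$ be as in the definition of confinement. Let $\mathcal B'$ be the open cube with center $y^*$ and half the width of $\mathcal B$. Put

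$$\mathcal R=\{y\in\mathcal B:\ x_0(y)<0,\ x_0(\tilde y)<0\}.$$

All states in $\mathcal R$ are special, so none is ordered. Each of the three conditions defining $\mathcal R$ has a stronger form:

| Condition | Stronger form |
|---|---|
| $y\in\mathcal B$ | $y\in\mathcal B'$ |
| $x_0(y)<0$ | $x(y)\in U$ |
| $x_0(\tilde y)<0$ | $x(\tilde y)\in U$ |

Consider a stretch of at most $L=\lceil t_*/\epsilon\rceil$ steps whose states, except possibly the last, lie in $\mathcal R$. We claim that the following holds for each row separately, provided that the stretch is $\alpha$-quiet and $\alpha,\epsilon$ are small enough. If the stronger form holds initially, then the condition holds at the end. If, in addition, the stretch has $L$ steps, then the stronger form holds again at some later step of the stretch.

If the claim failed, a sequence of counterexamples would converge to a limit path in $\mathcal B$, of duration at most $t_*$, with only special active configurations. For the first row, (22) gives

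$$|y(t)-y^*|\le\tfrac12\mu^2N^5e^{-t/2}+O(\mu^2N^4).$$

So the path stays in the interior of $\mathcal B$, and it is in $\mathcal B'$ at time $t_*$ if it lasts that long. For the other two rows, Step 1 and confinement give the required conclusions for the limit path. All these conclusions are open conditions. They therefore pass to the approximating stretches, which is a contradiction.

Fix such an $\alpha$, and start from a state satisfying all three stronger forms. These states form a nonempty open set: we can prescribe $x(y),x(\tilde y)\in U$ by changing one weight in each pair of $y^*$ by at most $2N\mu^2$.

Suppose that all stretches of $L$ steps which begin before step $K'$ are $\alpha$-quiet. Then the run cannot leave $\mathcal R$ by step $K'$. To see this, consider a first exit, and choose a condition which fails there. Go back to the last step at which its stronger form held. If that step is at least $L$ steps before the exit, the claim gives a later such step. If it is fewer than $L$ steps before, the claim says that the condition holds at the exit. Both cases are contradictory.

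By (24) and a union bound,

$$\mathbb P(\tau\le K')\le C_1K'e^{-c_1/\epsilon}.$$

Taking $K'=\lfloor e^{c/\epsilon}\rfloor$ with $c=c_1/3$ shows that $H$ is slow. This proves Proposition 2. ∎
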